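# Global guarantees for the sampled zeroth-order proximal point algorithm with continuation at fixed temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampled zeroth-order proximal point algorithm (S-ZOPPA) moves to a Gibbs-weighted average of Gaussian samples. On a nonconvex function, an average of good points can be a bad point. Existing global guarantees therefore rely on a unique or dominant minimizer, or on a vanishing temperature.

We analyze the continuation strategy proposed by Naldi, Labarrière, Molinari and Villa, which fixes the temperature and decreases the stepsize. For measurable objectives bounded below, we prove that with high probability the iterates track approximate local minimizers of the soft Moreau envelope, and that its value essentially never increases. The number of iterations is polynomial in the dimension and in the initial gap divided by the temperature. The batch size can be exponential in this ratio.

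For smooth objectives we deduce a global optimality gap whose leading term is sharp. For coercive locally Lipschitz objectives with no spurious critical point below an explicit level, the output converges in probability to the set of global minimizers, however many there are. For smooth Lipschitz objectives that split into unknown orthogonal blocks, each satisfying a Polyak–Łojasiewicz inequality up to slightly above its Gaussian average, the total number of evaluations is polynomial. Sampling noise is essential: the exact iteration can fail from a whole interval of initial points, however slow the geometric schedule.

## 1 Introduction

We want to minimize a nonconvex function $f$ on $\mathbb R^d$ using only its values. For a stepsize $\lambda>0$ and a temperature $\delta>0$, the zeroth-order proximal operator (ZOPO) of [2] is

$$
\operatorname{zprox}^\delta_{\lambda,f}(x)=\frac{\mathbb E[y\,e^{-f(y)/\delta}]}{\mathbb E[e^{-f(y)/\delta}]},\qquad y\sim\mathcal N(x,\lambda\delta I).
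$$

Iterating it gives ZOPPA, also called consensus hopping [4]. Replacing the expectations by averages of $N$ samples gives S-ZOPPA, which is the update of model predictive path integral control [3].

Naldi, Labarrière, Molinari and Villa [1] studied these methods for fixed $\lambda$ and $\delta$. They proved convergence to stationary points of the *soft Moreau envelope*

$$
f^{\lambda,\delta}(x)=-\delta\log\mathbb E_{y\sim\mathcal N(x,\lambda\delta I)}\big[e^{-f(y)/\delta}\big].
$$

For convex $f$, they bounded the limiting optimality gap by $d\delta$. For nonconvex $f$, they recommended decreasing $\lambda$ at fixed $\delta$. They observed that this avoids poor stationary points, and left its analysis open.

**The difficulty with averaging.** If $f$ has two equally deep wells and $\lambda$ is large, the iteration can converge to the barrier between them. Lowering $\delta$ at a fixed sampling variance does not help. The finite-sample global theory of Fiedler and Borghi [5] accordingly assumes a unique minimizer. In its quantitative form, reaching distance $\varepsilon$ from that minimizer takes a temperature of order $\varepsilon^2$ and a batch of order $\varepsilon^{-d}$. The annealing analysis of [6] assumes one dominant, strongly convex well.

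We show that continuation resolves this difficulty without changing the update. At a local minimizer of $f^{\lambda,\delta}$, decreasing $\lambda$ cannot increase the envelope to first order. At a saddle point it can, but there the Monte Carlo error pushes the iterate away.

**Contributions.**

- **A maximum principle for S-ZOPPA.** Under explicit conditions on the batch size and the number of iterations, the envelope is almost nonincreasing along the run (Theorem 1). The objective may be discontinuous or take the value $+\infty$. The trajectory is not assumed bounded.
- **A sharp global gap.** For every $L$-smooth $f$ with a minimizer within distance $R$, the gap is at most about $\frac{d\delta}{2}\log\big(e+\frac{eLR^2}{d\delta}\big)$. Thus the convex bound $d\delta$ survives without convexity, up to a logarithm. The leading term cannot be improved for this method (Theorems 2 and 4).
- **Exact global minimization at fixed temperature.** If there is no spurious critical point below the initial value of the envelope, the method approaches the set of global minimizers of a coercive locally Lipschitz $f$. Under smoothness and a Polyak–Łojasiewicz inequality on a sublevel set, the cost is polynomial in $1/\varepsilon$, with an exponent independent of $d$ (Theorem 3). On a class of block-separable functions, it is also polynomial in $d$ (Corollary 1).
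- **The role of sampling.** We give a function on which ZOPPA with continuation fails from every point of an interval, while S-ZOPPA succeeds (Theorem 5).

Section 2 describes the algorithm, Section 3 states the guarantees, and Section 4 shows their limits. Related work and all proofs are in the appendix.

## 2 Problem setting and algorithm

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is Borel measurable and finite on a set of positive measure, and $f_*:=\inf f>-\infty$.

This assumption holds throughout. We call $f$ $L$-smooth if it is finite and has an $L$-Lipschitz gradient.

> **Algorithm 1: S-ZOPPA with continuation**
>
> **Input:** $x^0\in\mathbb R^d$, $\delta>0$, $\lambda_0>\lambda_K>0$, integers $K\ge2$ and $N$.
>
> Set $h=K^{-1}\log(\lambda_0/\lambda_K)$ and $\lambda_k=\lambda_0e^{-kh}$.
>
> **For** $k=0,\dots,K-1$, draw independent $y_1,\dots,y_N\sim\mathcal N(x^k,\lambda_k\delta I)$ and set
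> $$x^{k+1}=\frac{\sum_i y_i\,e^{-f(y_i)/\delta}}{\sum_i e^{-f(y_i)/\delta}}.$$
> If all weights vanish, set $x^{k+1}=x^k$.

Define the initial level and the exponential of the initial gap:

$$
E_0=f^{\lambda_0,\delta}(x^0),\qquad W=e^{(E_0-f_*)/\delta}\ge1.
$$

The batch size is governed by a number $M$, for which any applicable line below may be used:

$$
M=\begin{cases}
W^2&\text{for any } f,\\
(1+\lambda_0L)\,W&\text{if $f$ is $L$-smooth},\\
\exp(5\lambda_0G^2/\delta)&\text{if $f$ is $G$-Lipschitz}.
\end{cases}\tag{1}
$$

Given a tolerance $\eta\in(0,1/2]$, put $Q=\max\{d,\ \log W,\ \log(\lambda_0/\lambda_K),\ 1/\eta\}$. We require

$$
N\ge K^2M,\qquad K\ge(Q\log N)^C,\tag{2}
$$

where $C$ is the universal constant of Theorem 1. For the smallest $M$ in (1) and $N=\lceil K^2M\rceil$, both conditions hold once $K$ exceeds a fixed power of $Q$.

## 3 Main results

### 3.1 A maximum principle for S-ZOPPA

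We write $\|\cdot\|_*$ for the nuclear norm.

**Theorem 1.** *There is a universal constant $C$ such that, under (2), the following statements hold together with probability at least $1-\eta$.*

*(i) For all but at most $\sqrt K$ indices $k<K$,*

$$
\|\nabla f^{\lambda_k,\delta}(x^k)\|\le\eta\sqrt{\delta/\lambda_k},\qquad \nabla^2f^{\lambda_k,\delta}(x^k)\succeq-\frac{\eta}{\lambda_k}I.
$$

*(ii) For all $0\le j\le l\le K$,*

$$
f^{\lambda_l,\delta}(x^l)+\frac{h\delta}{2}\sum_{k=j}^{l-1}\lambda_k\|\nabla^2f^{\lambda_k,\delta}(x^k)\|_*\le f^{\lambda_j,\delta}(x^j)+\eta\delta .
$$

*(iii) For all $l\le K$,*

$$
\operatorname{dist}\big(x^l,\{f\le E_0+3\eta\delta\}\big)\le\sqrt{\lambda_l\delta}\,\Big(\sqrt d+\sqrt{2\log(2W/\eta)}\Big).
$$

*(iv) If $f(x)=\sum_i f_i(x_{(i)})$, where the $x_{(i)}$ are the components of $x$ in an orthogonal decomposition of $\mathbb R^d$, then (ii) holds for each $f_i$ along $(x^k_{(i)})_k$.*

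The proof is in Appendix B. The final stepsize enters (2) only through its logarithm, so the last distance in (iii) can be made exponentially small in polynomially many iterations. In particular, a constrained problem returns an almost feasible point even if its feasible set is disconnected.

**Sketch of proof.**

**Step 1 – Energy inequality.** An exact step decreases the envelope. Reducing $\lambda$ changes it, to first order, by a negative multiple of its Laplacian.

**Step 2 – Escape from saddle points.** Take two points separated by slightly less than $\sqrt{\lambda\delta/N}$ along an unstable direction. Their batches are statistically indistinguishable, so the two runs have almost the same probability of staying trapped. Under a second coupling, the runs separate exponentially fast, so they are rarely both trapped. Each therefore escapes with constant probability.

**Step 3 – Counting.** Each escape dissipates energy. Hence only a few iterations occur near saddle points.

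**Step 4 – Confinement.** At nearly all other iterations the Laplacian is almost nonnegative. The run therefore stays in a sublevel set on which the importance weights are controlled.

**Remark 1.** Suppose ZOPO can be evaluated directly, as when $e^{-f/\delta}$ is a Gaussian mixture. Theorem 1 then holds with $M=1$ for the iteration
$$x^{k+1}=\operatorname{zprox}^\delta_{\lambda_k,f}(x^k)+\sqrt{\lambda_k\delta/N}\,\xi_k,$$
where the $\xi_k$ are independent standard Gaussians. Polynomially many evaluations of ZOPO thus suffice.

### 3.2 The global optimality gap

**Theorem 2.** *Assume (2). Each of the following holds with probability at least $1-\eta$.*

*(i) Let $f$ be $L$-smooth with a minimizer within distance $R$ of $x^0$. Put*

$$
\kappa=\frac{LR^2}{d\delta},\qquad \Gamma=\frac d2\big(1+\log(1+\kappa)\big).
$$

*If $\lambda_0=R^2/(d\delta)$ and $\lambda_K\le\eta/(16L\Gamma)$, then $\log W\le\Gamma$ and*

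$$
f(x^K)-f_*\le\frac{d\delta}{2}\big(1+\log(1+\kappa)\big)+2\eta\delta .
$$

*(ii) Suppose that $\pi\propto e^{-f/\delta}$ is a probability density with $R_\pi^2:=\mathbb E_\pi\|y-x^0\|^2<\infty$. Put $\lambda_*=R_\pi^2/(d\delta)$. If $\lambda_K\le\lambda_*\le\lambda_0$ and $N\ge K^2M\lambda_0/\lambda_*$, then*

$$
\big(\pi*\mathcal N(0,\lambda_K\delta I)\big)(x^K)\ge e^{-2\eta}\,(2\pi eR_\pi^2/d)^{-d/2}.
$$

The proof is in Appendix C.1. Part (ii) shows that overestimating $\lambda_0$ costs samples but does not weaken the guarantee.

For a target gap $\varepsilon$, put $a=LR^2/\varepsilon\ge2$ and choose $d\delta$ to be a small multiple of $\varepsilon/\log a$. Part (i) then uses $\operatorname{poly}(d,\log a)$ iterations and, up to such a factor, $(O(a\log a))^{d/2+1}$ evaluations. Every method needs $(\Omega(a))^{d/2}$ evaluations on this class [12].

### 3.3 Exact minimization at fixed temperature

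**Theorem 3.** *Fix $x^0$, $\delta$ and $\lambda_0$.*

*(i) Let $f$ be coercive and locally Lipschitz. Suppose that every Clarke critical point in $\{f\le E_0\}$ is a global minimizer. Run Algorithm 1 with $N=K^3$ and $\lambda_K=\lambda_0K^{-1/(2C)}$. Then*

$$
\operatorname{dist}(x^K,\operatorname{argmin}f)\to0\quad\text{in probability as }K\to\infty.
$$

*(ii) Let $f=\sum_if_i(x_{(i)})$ be $L$-smooth, with blocks as in Theorem 1(iv). A single block is allowed. Suppose that, for some $\Delta>0$ and $\mu\in(0,L]$, every block satisfies*

$$
\|\nabla f_i\|^2\ge2\mu\,(f_i-\inf f_i)\quad\text{on }\big\{f_i\le f_i^{\lambda_0,\delta}(x^0_{(i)})+\Delta\big\}.\tag{3}
$$

*Assume (2), with*

$$
\eta\le\frac{\min\{1,\Delta/\delta\}}{32\max\{d,\log W\}},\qquad \lambda_K=\frac\eta L<\lambda_0.
$$

*Then $f(x^K)-f_*\le9\eta\, d\delta L/\mu$ with probability at least $1-\eta$.*

The proof is in Appendix C.2. For continuous $f$ and a fixed initial variance $\lambda_0\delta$, Laplace's principle gives $E_0\to f_*$ as $\delta\to0$. A locally Lipschitz semialgebraic function has finitely many Clarke critical values [13]. Part (i) therefore covers **every coercive, locally Lipschitz, semialgebraic objective**, at all temperatures below a threshold that does not depend on the accuracy.

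In part (ii), accuracy $\varepsilon$ costs $M\cdot\operatorname{poly}(1/\varepsilon)$ evaluations, and the degree of the polynomial is universal. At high temperature, $M$ is a constant.

**Corollary 1.** *Let $f=\sum_if_i(x_{(i)})$ be $L$-smooth and $G$-Lipschitz, with $G,L\ge1$ and a minimizer within distance $R$ of $x^0$. Suppose that, for some $\sigma>0$, each block satisfies the inequality in (3) on*

$$
\big\{f_i\le\mathbb E f_i(x^0_{(i)}+\sigma\xi_{(i)})+\Delta\big\},\qquad \xi\sim\mathcal N(0,I).
$$

*Take $\delta=G\sigma$ and $\lambda_0=\sigma/G$. For suitable $\lambda_K$, $K$ and $N$, Algorithm 1 returns $f(x^K)\le f_*+\varepsilon$ with probability at least $0.99$, using a number of evaluations polynomial in $d,G,L,R,\sigma,1/\sigma,1/\mu,1/\Delta$ and $1/\varepsilon$.*

The algorithm does not use the decomposition. For example, take an unknown orthonormal basis $(u_i)$ and

$$
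f(x)=\sum_{i=1}^d\psi(\langle u_i,x\rangle),\qquad \psi(s)=-\cos s-\tfrac12\cos2s.
$$

The critical values of $\psi$ are $-3/2$, $1/2$ and $3/4$, and its minima are nondegenerate. Its Gaussian averages for $\sigma=2$ are below $0.14$. The corollary thus applies with $\Delta=1/4$, from every $x^0$.

Each period cell of this $f$ contains $2^d$ local minimizers, only one of which is global. Gradient flow started from a sample of $\mathcal N(x^0,\sigma^2I)$ finds a global minimizer with probability $e^{-\Omega(d)}$.

## 4 Limits of the guarantees

### 4.1 Role of the temperature

A narrow well can be deep and yet have negligible Gibbs mass. This accounts for the logarithm in Theorem 2(i), including its constant.

**Theorem 4.** *There is a universal $c_1$ with the following property. Whenever $\kappa=LR^2/(d\delta)\ge c_1$, there is a coercive $L$-smooth $f$, with its minimizers within distance $R$ of $x^0=0$, for which*

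$$
f(x^K)-f_*\ge\frac{d\delta}{2}\big(\log\kappa-\log\log\kappa-c_1\big).
$$

*This holds with probability at least $1-\eta$ for the parameters of Theorem 2(i). It also holds for exact ZOPPA with any sequence of stepsizes.*

### 4.2 Role of the sampling noise

Condition (2) bounds $N$ from above as well as from below. Some upper bound is necessary, because the conclusions fail for $N=\infty$.

**Theorem 5.** *Let $d=\delta=1$. For every sufficiently small $s>0$ there is a smooth coercive $f$ such that, for $\lambda_0=64/s$ and every $x^0\in[-1,1]$:*

*(i) $E_0-f_*\le\log(1/s)+3$, and the hypotheses of Theorem 3(i) hold;*

*(ii) exact ZOPPA with the schedule of Algorithm 1 satisfies $f(x^K)-f_*\ge\frac1{32s}-3$, for every $K$ and every $\lambda_K\le s$.*

Both theorems are proved in Appendix D.

## 5 Conclusion

Decreasing the stepsize at a fixed temperature gives S-ZOPPA global guarantees that do not require a unique minimizer. They depend on the Monte Carlo error, which earlier analyses treat only as an error to be suppressed.

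The results have limitations. The exponent $C$ is large and we have not optimized it. For general objectives the batch can be exponential in $d$, and its best sample is then already close to or below the level $E_0$. What the analysis adds in that regime is that averaging retains this level and then refines it at polynomial cost in $1/\varepsilon$. We do not know the optimal number of iterations, or whether $W^2$ in (1) can be replaced by $W$ for all measurable objectives.

## Appendix A. Preliminaries

### A.1 Notation

Put $t=\lambda\delta$, $t_k=\lambda_k\delta$ and $w=e^{-(f-f_*)/\delta}\in[0,1]$. For $\xi\sim\mathcal N(0,I)$, define

$$
g(t,x)=-\log\mathbb E\,w(x+\sqrt t\,\xi)=\frac{f^{\lambda,\delta}(x)-f_*}{\delta}\ge0,\qquad \omega=e^{g(t,x)}w(x+\sqrt t\,\xi).
$$

Then $\mathbb E\omega=1$, $\omega\le e^g$ and $g(t_0,x^0)=\log W$. Write $\langle p\rangle=\mathbb E[\omega\,p(\xi)]$ and

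$$
m=\langle\xi\rangle,\qquad A=\langle(\xi-m)(\xi-m)^\top\rangle\succeq0,\qquad T_t(x)=x+\sqrt t\,m.
$$

The map $T_t$ is ZOPO.

The letter $P$ denotes a quantity $Q^c$. The exponent $c$ is universal, may increase from line to line, and never depends on $C$. Since $Q\ge2$, $P$ absorbs numerical constants.

### A.2 The envelope on its sublevel sets

Since $w$ is bounded, we may differentiate the Gaussian kernel under the integral. This gives the identities used in [1, 2]:

$$
\sqrt t\,\nabla g=-m,\qquad t\nabla^2g=I-A,\qquad DT_t=A,\qquad t\partial_tg=\tfrac12\big(\operatorname{tr}(I-A)-\|m\|^2\big).\tag{4}
$$

As $A\succeq0$ everywhere,

$$
g(t,x+\sqrt t\,z)\le g(t,x)-m\cdot z+\tfrac12\|z\|^2.\tag{5}
$$

**Lemma 1.** *Suppose $g(t,x)\le\log W+2$. Consider the points $(t',x')$ with*

$$
t/e\le t'\le t,\qquad \|x'-x\|\le(\|m(t,x)\|+1)\sqrt t.
$$

*At these points, $g$ and $\langle\|\xi\|^4\rangle$ are at most $P$. The norms of $m$, $A$ and $t\partial_tg$ are also at most $P$, as are those of their images under $\sqrt t\,\nabla$ and $t\partial_t$.*

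*Proof.* At any point, $\langle e^{\|\xi\|^2/4}\rangle\le e^g2^{d/2}$. Hence $\langle\|\xi\|^q\rangle\le c_q(d+g)^{q/2}$ for every $q$. For a polynomial $p$,

$$
\sqrt t\,\nabla\langle p\rangle=\operatorname{Cov}(p,\xi)-\langle\nabla p\rangle,\qquad t\partial_t\langle p\rangle=\tfrac12\operatorname{Cov}(p,\|\xi\|^2)-\tfrac12\langle\xi\cdot\nabla p\rangle,
$$

with covariances taken under $\langle\cdot\rangle$. Every listed quantity is therefore bounded by a universal power of $2d+g$, and it remains to bound $g$.

Inequality (5) gives $g(t,x')\le P$. Moreover,
$$|t\partial_tg|=\tfrac12\big|d-\langle\|\xi\|^2\rangle\big|\le c(d+g).$$
Grönwall's lemma then gives $g(t',x')\le P$. ∎

### A.3 Some other known results

The analyses [4, 5, 7] obtain global convergence by lowering the temperature. Under its uniqueness assumption, [5] needs only logarithmically many iterations, which is fewer than we use. The revised version of [1] proves almost sure convergence of S-ZOPPA to stationary points of a fixed envelope, assuming bounded trajectories. Multiple minimizers have been addressed by modifying consensus dynamics, as in [17].

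Continuation on a smoothed density appears as annealed mean shift [16] and as probabilistic Gaussian homotopy [15]. The global guarantee of [14] assumes a chain of locally strongly convex smoothed problems.

Two ideas in our proof come from earlier work. The sign of the time derivative of a heat flow at a local extremum is a basic principle of scale-space theory [9]. Following objective values along a path of local optima was used in [8] for Gaussian continuation and in [18] for submodular maximization.

Comparing two trajectories to prove saddle escape is the technique of [10], where noise is added artificially. Classical results such as [11] assume that the noise is nondegenerate. Here the noise depends on the state, and its size can differ exponentially between directions. Lemma 2 supplies the two couplings that handle this.

## Appendix B. Proof of Theorem 1

### B.1 Two couplings of the sampling error

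For one sample, let $\theta=(\omega(\xi-m),\ \omega-1)\in\mathbb R^{d+1}$. This vector has mean zero. If $\bar\theta=(\zeta,s)$ is its average over the batch, the S-ZOPPA step is $x+\sqrt t\,(m+\zeta/(1+s))$.

Let $\Pi$ be the projection onto the ball of radius $1/2$, followed by the map $(\zeta,s)\mapsto\zeta/(1+s)$. Then $\Pi$ is $4$-Lipschitz, $\Pi(0)=0$ and $\|\Pi\|\le1$. Define the *clipped step*

$$
x^+=x+\sqrt t\,(m+\nu),\qquad \nu=\Pi(\bar\theta).
$$

It equals the true step when $\|\bar\theta\|\le1/2$.

**Lemma 2.** *Let $t\le t_0$ and $r=\|x-x'\|/\sqrt t\le1$. Suppose $g(t,\cdot)\le\log W+2$ on the segment $[x,x']$.*

*(a) Both $\mathbb E\|\nu\|^2$ and $\mathbb P(\|\bar\theta\|>1/2)$ are at most $PM/N$.*

*(b) The laws of the clipped steps from $x$ and $x'$ are within total variation distance $P(r\sqrt N+M/N)$.*

*(c) If $r\ge(NK)^{-1/2}$, the steps can be coupled so that $\mathbb E\|\nu-\nu'\|^2\le Pr^2/\sqrt K$.*

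*Proof.* (a) Since $\omega\le e^2W$, Lemma 1 gives

$$
\mathbb E[\omega^2(1+\|\xi\|)^3]\le PW.\tag{6}
$$

If $f$ is $G$-Lipschitz, put $\Lambda^2=\lambda_0G^2/\delta$. Then $\log\omega$ is $\Lambda$-Lipschitz in $\xi$ and has nonpositive mean. Gaussian concentration gives $\mathbb E\omega^4\le e^{8\Lambda^2}$. By Cauchy–Schwarz, the left side of (6) is then also at most $Pe^{4\Lambda^2}$.

In every case $\mathbb E\|\bar\theta\|^2=\mathbb E\|\theta\|^2/N\le PM/N$, which proves (a).

(b) The Kullback–Leibler divergence between the laws of the two batches $(y_i)$ is $Nr^2/2$. By Pinsker's inequality, their total variation distance is at most $r\sqrt N/2$. Identical batches give identical steps unless clipping occurs, and (a) bounds the probability of clipping.

(c) We couple the samples in independent pairs, so that

$$
\mathbb E\|\nu-\nu'\|^2\le\frac{16}{N}\,\mathbb E\|\theta-\theta'\|^2.
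$$

*The case $M=W^2$.* Couple $y=x+\sqrt t\,\xi$ and $y'=x'+\sqrt t\,\xi'$ maximally. By Lemma 1, $|g(t,x)-g(t,x')|\le Pr$ and $\|T_tx-T_tx'\|\le Pr\sqrt t$. On $\{y=y'\}$ it follows that $|\omega-\omega'|\le Pr(\omega+\omega')$ and

$$
\|\theta-\theta'\|\le Pr\big(\omega(1+\|\xi\|)+\omega'(1+\|\xi'\|)\big).
$$

By (6), this event contributes at most $PWr^2$.

Put $z=(x'-x)/\sqrt t$. Given $y$, the event $\{y\ne y'\}$ has probability

$$
(1-e^{\xi\cdot z-r^2/2})_+\le r(1+\|\xi\|).
$$

Thus $\mathbb E[\|\theta\|^2\mathbf 1_{y\ne y'}]\le PWr$ by (6), and the same holds for $\theta'$. Altogether,

$$
\mathbb E\|\nu-\nu'\|^2\le\frac{PWr}{N}\le Pr^2\,\frac{W\sqrt K}{\sqrt N}\le\frac{Pr^2}{\sqrt K}.
$$

*The other two cases.* Take $\xi'=\xi$. Differentiating at fixed $\xi$ gives

$$
\|\sqrt t\,D_x\theta\|\le P(1+\|\xi\|)\big(\omega+e^g\sqrt t\,\|\nabla w(x+\sqrt t\,\xi)\|\big).
$$

If $f$ is $L$-smooth, then $\|\nabla f\|^2\le2L(f-f_*)$, so

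$$
t\|\nabla w\|^2\le2\lambda L\,w^2\log(1/w)\le\lambda Lw.
$$

If $f$ is $G$-Lipschitz, then $e^g\sqrt t\,\|\nabla w\|\le\Lambda\omega$ almost everywhere. In both cases $\mathbb E\|\sqrt t\,D_x\theta\|^2\le PM$. Integrating along the segment gives $\mathbb E\|\nu-\nu'\|^2\le PMr^2/N\le Pr^2/K^2$. ∎

For the iteration of Remark 1, take $\bar\theta=(\xi/\sqrt N,0)$ and $M=1$. Part (a) is immediate. Part (b) follows from Pinsker's inequality and $\|T_tx-T_tx'\|\le Pr\sqrt t$. In (c) one can take $\nu=\nu'$. The rest of the proof uses the noise only through Lemma 2, so it also proves the remark.

### B.2 Escape from saddle points

Until the last step of the proof, $(x^k)_{k\ge0}$ denotes the clipped chain, with $t_k=t_0e^{-kh}$ for all $k\ge0$. A subscript $k$ indicates evaluation at $(t_k,x^k)$. Put

$$
\gamma=\frac{\eta}{4Q^2},\qquad n=\lceil2\gamma^{-1}\log N\rceil\le P\log N.
$$

Note that $h\le Q/K$. By (2), each expression $Pn^4/\sqrt K$ below is at most $\eta/4$ when $C$ is large enough.

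**Lemma 3.** *There is $\rho\in(0,1/4]$, with $1/\rho\le Pn$, such that the following holds. If $g_k\le\log W+1$ and $\|A_k\|>1+\gamma$, then*

$$
\mathbb P\Big(\max_{1\le j\le n}\|x^{k+j}-x^k\|\le\rho\sqrt{t_k}\ \Big|\ x^0,\dots,x^k\Big)\le\frac34.
$$

*Proof.* Let $\beta=1/(5n)$, and let $B$ be the closed ball of radius $\rho\sqrt{t_k}$ around $x^k$. By Lemma 1, we can choose $\rho=1/(Pn)$ so that

$$
g(t,x)\le\log W+2,\qquad\|A(t,x)-A_k\|\le\beta\tag{7}
$$

for all $x\in B$ and $e^{-\rho}t_k\le t\le t_k$. For large $C$ we have $nh\le\rho$ and $2(NK)^{-1/2}\le\rho$.

Let $\alpha=\|A_k\|$. Choose $z_0$ with $A_kz_0=\alpha z_0$ and $\|z_0\|=2(NK)^{-1/2}$. Start two clipped chains at time $k$, from $X_0=x^k$ and $X_0'=x^k+\sqrt{t_k}\,z_0$. Let $p$ and $p'$ be their probabilities of remaining in $B$ for the next $n$ steps. Lemma 2(b) and the Markov property give

$$
|p-p'|\le P/\sqrt K.\tag{8}
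$$

We now use the second coupling. Put $z_j=(X_j'-X_j)/\sqrt{t_k}$. Couple step $j$ as in Lemma 2(c) if both points are in $B$ and $\|z_j\|\ge(NK)^{-1/2}$. Otherwise take independent steps. Call a step *exceptional* if it is coupled and

$$
\sqrt{t_{k+j}/t_k}\,\|\nu'-\nu\|>\beta\|z_j\|.
$$

By Markov's inequality, the probability that one of the $n$ steps is exceptional is at most $nP/(\beta^2\sqrt K)\le Pn^3/\sqrt K$.

Suppose that both chains remain in $B$ and no step is exceptional. At a coupled step, (7) and $DT_t=A$ give

$$
\|z_{j+1}-A_kz_j\|\le2\beta\|z_j\|.
$$

By induction on $j\le n$,

$$
\|z_j-\alpha^jz_0\|\le\big((\alpha+2\beta)^j-\alpha^j\big)\|z_0\|\le(e^{2/5}-1)\alpha^j\|z_0\|\le\tfrac12\alpha^j\|z_0\|.
$$

In particular $\|z_j\|\ge\alpha^j(NK)^{-1/2}$, so the next step is coupled and the induction continues. Since $\alpha^n\ge e^{\gamma n/2}\ge N$, we obtain $\|z_n\|\ge\sqrt{N/K}>2\rho$. This is impossible for two points of $B$.

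Hence $p+p'\le1+Pn^3/\sqrt K$. Together with (8), this gives $p\le3/4$. ∎

### B.3 Completion of the proof

Let $\tau=\min\{K,\ \inf\{k:g_k>\log W+1\}\}$.

**Step 1 – Energy inequality.** Let $k<\tau$. Applying (5) with $z=m_k+\nu_k$ gives

$$
g(t_k,x^{k+1})\le g_k-\tfrac12\|m_k\|^2+\tfrac12\|\nu_k\|^2.\tag{9}
$$

By (4) and Lemma 1,

$$
\begin{aligned}
g_{k+1}-g(t_k,x^{k+1})&=-\int_0^h(t\partial_tg)(t_ke^{-s},x^{k+1})\,ds\\
&\le-\tfrac h2\big(\operatorname{tr}(I-A_k)-\|m_k\|^2\big)+Ph\big(\|m_k\|+\|\nu_k\|+h\big).
\end{aligned}
$$

Add the two bounds, and use $h\le1/4$ and Young's inequality:

$$
g_{k+1}\le g_k-\tfrac14\|m_k\|^2-\tfrac h2\operatorname{tr}(I-A_k)+\|\nu_k\|^2+Ph^2.\tag{10}
$$

**Step 2 – Total dissipation.** Sum (10) over $k<\tau$. We have $g_\tau\ge0$, $|\operatorname{tr}(I-A_k)|\le P$ and $Kh\le Q$. With Lemma 2(a), this yields

$$
\mathbb E\sum_{k<\tau}\|\nu_k\|^2\le\frac{PKM}{N},\qquad \mathbb E\sum_{k<\tau}\big(\|m_k\|^2+\|\nu_k\|^2\big)\le P.\tag{11}
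$$

**Step 3 – Counting.** Call $k<\tau$ *bad* if $\|m_k\|>\gamma$ or $\|A_k\|>1+\gamma$. By (11), the expected number of indices of the first kind is at most $P$.

Call $k<\tau$ *escaping* if $\|x^{k+j}-x^k\|>\rho\sqrt{t_k}$ for some $j\le n$. If also $k+n\le\tau$, then Cauchy–Schwarz gives

$$
\sum_{i=k}^{k+n-1}\|m_i+\nu_i\|^2\ge\rho^2/n.
$$

Each $i$ belongs to at most $n$ such windows. The number of escaping indices is therefore at most

$$
n+\frac{n^2}{\rho^2}\sum_{i<\tau}\|m_i+\nu_i\|^2,
$$

whose expectation is at most $Pn^4$.

By Lemma 3, a bad index of the second kind is escaping with conditional probability at least $1/4$. Thus the expected number of bad indices is at most $Pn^4$.

**Step 4 – Confinement.** Let $\Omega$ be the event on which there are at most $\sqrt K$ bad indices, $\|\bar\theta_k\|\le1/2$ for all $k<\tau$, and

$$
\sum_{k<\tau}\|\nu_k\|^2\le K^{3/2}M/N\le K^{-1/2}.\tag{12}
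$$

Markov's inequality, Lemma 2(a) and (11) give $\mathbb P(\Omega^c)\le Pn^4/\sqrt K\le\eta$.

The difference $\|I-A_k\|_*-\operatorname{tr}(I-A_k)$ is at most $P$ at a bad index, and at most $2d\gamma$ at any other $k<\tau$. On $\Omega$, summing (10) therefore gives, for $j\le l\le\tau$,

$$
g_l-g_j+\frac h2\sum_{k=j}^{l-1}\|I-A_k\|_*\le Khd\gamma+Ph\sqrt K+K^{-1/2}+PKh^2\le\eta.\tag{13}
$$

In particular $g_\tau\le\log W+\eta$, so $\tau=K$. No step has been clipped, and the clipped chain coincides with Algorithm 1 on $\Omega$. Statements (i) and (ii) now follow from (4) and (13).

For (iii), consider the ball around $x^l$ with the stated radius. By Gaussian concentration, its complement has probability at most $\eta/(2W)$ under $\mathcal N(x^l,t_lI)$. If $f>E_0+3\eta\delta$ throughout the ball, then

$$
e^{-g_l}\le\frac{e^{-3\eta}+\eta/2}{W}<\frac{e^{-\eta}}{W}.
$$

This contradicts (13).

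For (iv), normalize each $f_i$ by its own infimum. Then $g$ is a sum of nonnegative block functions, $m$ splits into blocks, and $A$ is block diagonal. Lemma 1 and (10) apply to each block, whose noise is the corresponding component of $\nu_k$. At an index that is not bad, every block of $A_k$ has norm at most $1+\gamma$. Hence (13) holds for every block on the same event $\Omega$. ∎

## Appendix C. Consequences for the original objective

Let $f$ be $L$-smooth and $\lambda L\le1/2$. Integrating the quadratic lower bound for $f$ at $x$ gives

$$
f^{\lambda,\delta}(x)\ge f(x)-\frac{\lambda\|\nabla f(x)\|^2}{2(1-\lambda L)}+\frac{d\delta}{2}\log(1-\lambda L).
$$

Combining this with $\|\nabla f\|^2\le2L(f-f_*)$, and using Jensen's inequality for the upper bound, we obtain

$$
(1-2\lambda L)(f-f_*)-d\delta\lambda L\ \le\ f^{\lambda,\delta}-f_*\ \le\ f-f_*+\tfrac12d\delta\lambda L.\tag{14}
$$

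Throughout this appendix we work on $\Omega$.

### C.1 Proof of Theorem 2

(i) Let $x^\star$ be a minimizer within distance $R$ of $x^0$. Since $f(y)-f_*\le\frac L2\|y-x^\star\|^2$ and $\lambda_0L=\kappa$, a Gaussian integral gives

$$
\log W\le\frac d2\log(1+\kappa)+\frac{LR^2}{2\delta(1+\kappa)}\le\Gamma.
$$

Put $s=\lambda_KL\le\eta/(16\Gamma)$. Theorem 1(ii) and (14), together with $1\le d\le2\Gamma$, yield

$$
\frac{f(x^K)-f_*}{\delta}\le\frac{\Gamma+\eta+ds}{1-2s}\le\Gamma+2\eta.
$$

(ii) Define

$$
\Phi(t,x)=-t\log\mathbb E_\pi e^{-\|x-y\|^2/(2t)}.
$$

By monotonicity of power means, $\Phi$ is nondecreasing in $t$. By Jensen's inequality, $\Phi(t_0,x^0)\le R_\pi^2/2$. Moreover,

$$
-\log\big(\pi*\mathcal N(0,tI)\big)(x)=\frac{\Phi(t,x)}{t}+\frac d2\log(2\pi t)=g(t,x)+\log\int w.\tag{15}
$$

Thus (9) implies $\Phi(t_{k+1},x^{k+1})\le\Phi(t_k,x^k)+t_0\|\nu_k\|^2/2$.

Put $t_*=R_\pi^2/d$. By (12) and the additional condition on $N$,
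$$\Phi(t_k,x^k)\le \tfrac12t_*(d+K^{-1/2})\qquad\text{for all }k\le K.$$

Choose $j\le K$ with $t_*\le t_j\le e^ht_*$. At $(t_j,x^j)$, the quantity (15) is at most

$$
\tfrac d2\log(2\pi et_*)+\tfrac12(dh+K^{-1/2})\le\tfrac d2\log(2\pi et_*)+\eta.
$$

By (13), it increases by at most $\eta$ between $j$ and $K$. ∎

### C.2 Proofs of Theorem 3 and Corollary 1

Some index $j$ with $K-\sqrt K-1\le j<K$ satisfies Theorem 1(i). Since $h\le Q/K$, it also satisfies $\lambda_K\le\lambda_j\le2\lambda_K$.

**Part (i).** Take $\eta=K^{-1/(2C)}$ and $M=W^2$. For large $K$ we have $Q=1/\eta$, and (2) holds. Since $\eta\to0$, it suffices to prove convergence along any sequence of runs satisfying Theorem 1.

By Theorem 1(iii) and coercivity, $x^j$ and $x^K$ remain bounded. Pass to a subsequence along which $x^j\to\bar x$. The function $w$ is bounded, continuous and positive, so $f^{\lambda,\delta}\to f$ locally uniformly as $\lambda\to0$. Hence $f(\bar x)\le E_0$. Also,

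$$
\|\nabla f^{\lambda_j,\delta}(x^j)\|\le\sqrt{\eta\delta/\lambda_0}\to0.\tag{16}
$$

Suppose that $\bar x$ is not Clarke critical. By separation and upper semicontinuity of the subdifferential, there are a unit vector $a$ and $c>0$ with $a\cdot\nabla f\ge c$ almost everywhere near $\bar x$. Take a smooth cutoff $\chi$ with values in $[0,1]$, supported in this neighborhood and equal to $1$ near $\bar x$.

The Gaussian convolution of $(1-\chi)w$ at $(t_j,x^j)$ tends to zero together with its gradient. For the other part,

$$
-\delta\,a\cdot\nabla(\chi w)\ge c\chi w-\delta w\,a\cdot\nabla\chi,
$$

and the last term vanishes near $\bar x$. Convolving and dividing by $e^{-g_j}\to w(\bar x)$ gives $\liminf a\cdot\nabla f^{\lambda_j,\delta}(x^j)\ge c$. This contradicts (16).

So $\bar x$ is critical, and by hypothesis it is a global minimizer. Theorem 1(ii), applied between $j$ and $K$, gives $f^{\lambda_K,\delta}(x^K)\to f_*$. Hence $f(x^K)\to f_*$, and coercivity gives the conclusion.

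**Part (ii).** Put $D=\max\{d,\log W\}$ and

$$
b_i=\frac{f_i^{\lambda_0,\delta}(x^0_{(i)})-\inf f_i}{\delta}\in[0,D].
$$

Since $\lambda_jL\le2\eta$, Theorem 1(iv) and (14) give

$$
\frac{f_i(x^j_{(i)})-\inf f_i}{\delta}\le\frac{b_i+\eta+2d\eta}{1-4\eta}\le b_i+9D\eta\le b_i+\frac\Delta\delta.
$$

Thus (3) applies to every block at $x^j$. Summing over blocks gives $\|\nabla f(x^j)\|^2\ge2\mu(f(x^j)-f_*)$.

At index $j$ we have $\langle\|\xi\|^2\rangle=\operatorname{tr}A_j+\|m_j\|^2\le2d$. Using $\nabla f^{\lambda,\delta}(x)=\langle\nabla f(x+\sqrt t\,\xi)\rangle$, we obtain

$$
\|\nabla f(x^j)\|\le\eta\sqrt{\delta/\lambda_j}+L\sqrt{2d\lambda_j\delta}\le3\sqrt{\eta\,d\delta L}.
$$

Hence $f(x^j)-f_*\le9\eta\,d\delta L/(2\mu)$. Apply the upper bound in (14) at $j$, then Theorem 1(ii), then the lower bound in (14) at $K$. This gives

$$
f(x^K)-f_*\le\frac{9\eta\,d\delta L/(2\mu)+3\eta\,d\delta}{1-2\eta}\le\frac{9\eta\,d\delta L}{\mu}.\qquad∎
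$$

**Corollary 1.** The chosen parameters give $t_0=\sigma^2$ and allow $M=e^5$. By Jensen's inequality, each block envelope is at most the corresponding Gaussian average, so (3) holds. For the same reason,

$$
\log W\le\frac{G(R+\sigma\sqrt d)}{\delta}=\frac R\sigma+\sqrt d.
$$

Choose $\eta$ as the minimum of $0.01$, $\lambda_0L/2$, $\mu\varepsilon/(9d\delta L)$ and the upper bound in Theorem 3(ii). Then $Q$ is polynomial in the listed quantities. So are a suitable $K$ and $N=\lceil e^5K^2\rceil$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 4

By scaling, assume $\delta=R=1$, so that $L=\kappa d$. Fix $y_0$ with $\|y_0\|=3/4$. For a universal constant $c$ chosen below, put

$$
r^2=\frac{8\log\kappa}{\kappa},\qquad H=\frac d2(\log\kappa-\log\log\kappa-c),
$$

$$
f(y)=\frac d2\|y\|^2-H\Big(1-\frac{\|y-y_0\|^2}{r^2}\Big)_+^2.
$$

For large $\kappa$ we have $r\le1/4$ and $H>d/2$. The gradient of $f$ is Lipschitz with constant $d+8H/r^2\le L$. All minimizers lie in $B(y_0,r)\subset B(0,1)$, and $f-f_*\ge H-d/2$ on $B(0,1/4)$. It suffices to show that the iterates stay in $B(0,1/4)$.

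Fix $t>0$ and $\|x\|\le1/4$, and put $v=td/(1+td)\in(0,1)$. Without the well, the Gibbs-weighted Gaussian is $\mathcal N((1-v)x,(v/d)I)$. The well adds a positive measure on $B(y_0,r)$. This ball has volume at most $(2\pi er^2/d)^{d/2}$ and lies at distance at least $1/4$ from $(1-v)x$. The relative mass added is therefore at most

$$
e^H\Big(\frac{er^2}{v}\Big)^{d/2}e^{-d/(32v)}=\Big(8e^{1-c}\,v^{-1}e^{-1/(16v)}\Big)^{d/2}.
$$

Choose $c$ so that the last bracket is at most $(v/32)^2$ for all $v\in(0,1]$. Then

$$
\|T_tx\|\le(1-v)\|x\|+v/32.
$$

Exact ZOPPA thus stays in $B(0,1/32)$ for any stepsizes.

For Algorithm 1 we have $t_k\le1/d$, so $t_k\le2v_k$ and $\sqrt{t_k}\,\|\nu_k\|\le v_k/32+16\|\nu_k\|^2$. On $\Omega$, induction and (12) give

$$
\|x^k\|\le\frac1{16}+16\sum_{i<k}\|\nu_i\|^2\le\frac14.\qquad∎
$$

### D.2 Proof of Theorem 5

Let $q=e^{-1/(32s)}$. Let $Z$ equal $0$ with probability $q$, and $\pm1$ with probability $(1-q)/2$ each. Define $f$ by letting $e^{-f}$ be the density of $Z+\sqrt s\,\xi$.

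Let $J$ be the set of points within distance $1/4$ of $\{-1,1\}$. The maximum of the density lies between $\frac14(2\pi s)^{-1/2}$ and $(2\pi s)^{-1/2}$. Outside $J$ the density is at most $2q(2\pi s)^{-1/2}$. Hence

$$
f-f_*\ge\frac1{32s}-3\quad\text{outside }J.\tag{17}
$$

(i) Since $|x^0-Z|\le2$ and $t_0=64/s$,

$$
E_0-f_*\le\tfrac12\log(1+t_0/s)+2/t_0\le\log(1/s)+3.
$$

For small $s$, (17) gives $\{f\le E_0\}\subset J$. On $J$,

$$
f''(y)=s^{-1}-s^{-2}\operatorname{Var}(Z\mid Z+\sqrt s\,\xi=y)>0,
$$

because the conditional variance is $O(e^{-1/(4s)})$. Each component of $J$ therefore contains at most one critical point. By symmetry, these two points are the global minimizers.

(ii) Let $\bar Z_t(x)=\mathbb E[Z\mid Z+\sqrt{s+t}\,\xi=x]$. Gaussian conditioning gives

$$
T_t(x)=\frac{sx+t\bar Z_t(x)}{s+t},\qquad 0\le\bar Z_t'\le\frac1{s+t}.
$$

Since $T_t(0)=0$ and $s\le1$, it follows that $|T_t(x)|\le2|x|/t$.

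Let $l\le K$ be the first index with $t_l\le s$. The geometric mean of $t_0,\dots,t_{l-1}$ is $\sqrt{t_0t_{l-1}}\ge8$. Therefore $|x^l|\le4^{-l}\le1/4$.

For $t\le s$ and $|x|\le1/4$, comparing the posterior weight of $\pm1$ with that of $0$ gives

$$
|\bar Z_t(x)|\le q^{-1}\exp\Big(-\frac{1-2|x|}{2(s+t)}\Big)\le e^{-3/(32s)}\le\frac14.
$$

The interval $[-1/4,1/4]$ is thus invariant under all remaining steps, and (17) gives the claim. ∎
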